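\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CM}{cm}
\DeclareMathOperator{\spann}{span}
\newcommand{\CMR}{\CM^{(r)}}

\title{Optimal subspace decompositions for nonsmooth direct search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
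The cosine measure explains why finitely many directions suffice to minimize a smooth function by direct search. No fixed finite set of directions suffices for the maximum of two smooth functions. This work shows that a fixed finite list of small subspaces does, and determines the length of the list and the cost of using it. The objective is a blackbox on $\R^n$ that is a convex function of $r$ smooth functions. A cosine measure of order $r$ is introduced and shown to be the exact constant in the error bound of a failed poll. Every list of at most $rn/(2k)$ subspaces of dimension $k<n$ stalls on some strongly convex problem. For $k\geq 2r$, one list of $O(rn/k)$ subspaces works for all such objectives, and a deterministic direct search reaches an $\eps$-stationary point in $O(\eps^{-2}\log^2(2n/k))$ passes through it. When $k$ is at least a constant times $\log n$, a lower bound shows that the resulting number of subspace searches is optimal among cyclic sufficient decrease methods, up to the logarithmic factor.
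\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{positive spanning set} of $\R^n$ contains a descent direction for every smooth function at every nonstationary point. The \emph{cosine measure} \cite{KLT} turns this fact into an error bound, and the error bound leads to the complexity theory of direct search \cite{DVZ,Vicente}. Audet, Hare and Jarry-Bolduc \cite{AHJ} defined the cosine measure \emph{relative to a subspace} and allowed the set of directions to be infinite. They proposed it as a tool for understanding \emph{subspace decomposition methods}, which replace a search in $\R^n$ by searches in many small subspaces. Their error bounds concern smooth functions.

For a smooth function, a decomposition certifies stationarity as soon as its subspaces span $\R^n$. For nonsmooth problems, which are a main application of direct search, this is false. Block methods avoid the difficulty by assuming that the nonsmooth part is separable \cite{Tseng}, or that the blocks are coupled through known linear constraints \cite{TsengYun}. The {\sc Mads} algorithm \cite{MADS} avoids it with directions that become dense in the unit sphere of $\R^n$. Its decomposition variant {\sc Psd-Mads} \cite{PSD} commonly searches two to four variables at a time \cite{NOMAD}, and owes its convergence guarantee to an additional process that polls in the full space. This raises three questions. When can the subspaces alone certify stationarity? How many are needed? How fast is the resulting method?

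Some structure is necessary, since the deterministic complexity of Goldstein stationarity for general Lipschitz functions is exponential \cite{DingYuan}. We consider $f=h\circ F$, where $F:\R^n\to\R^r$ is smooth and $h$ is convex and Lipschitz. This covers finite minimax problems and exact penalty functions. Both $h$ and $F$ are hidden, and only the value of $f$ is observed. By contrast, the derivative-free methods of \cite{GJV,HareNutini} use information on the individual components of $F$.

Complexity bounds for subspace methods are usually obtained by drawing a new random subspace at every iteration. This is done for smooth problems in \cite{CartisRoberts,GRVZ,RobertsRoyer} and for known convex constraints in \cite{CLARSTA}. The work of Nozawa, Poirion and Takeda \cite{NPT} is the closest to our setting. It uses random subspaces whose dimension exceeds the number of active constraints, together with directional derivatives of the objective and of those constraints. The qualitative property that we need from a fixed list is known in another field, under the names \emph{higgledy-piggledy subspaces}, \emph{subspace designs} and \emph{rank condensers} \cite{FS,FG,GK}. Those results are algebraic and do not bound the angles on which a convergence rate depends.

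The goal of this paper is to answer the three questions for a list that is fixed once and for all.
\begin{enumerate}[(i)]
\item A list certifies stationarity if and only if its \emph{cosine measure of order $r$} is positive. This number is built from the cosine measures of \cite{AHJ}, relative to the subspaces of codimension $r-1$. It is the best constant in the error bound of a failed poll.
\item More than $rn/(2k)$ subspaces of dimension $k<n$ are necessary, and at least $(n/k)^r$ if they are coordinate subspaces. For $k\ge 2r$, some list of $O(rn/k)$ subspaces has a cosine measure of order $r$ of at least a constant times $\sqrt{k/n}$.
\item One pass through that list does the work of a poll of an entire $n$-dimensional ball, up to a factor $\log^2(2n/k)$. Hence an $\eps$-stationary point is found after
\[
O\Big(\frac{rn}{k}\,\log^2\Big(\frac{2n}{k}\Big)\,\eps^{-2}\Big)
\]
subspace searches. Conversely, for $r\geq 2$ and $k\le n/2$, every sufficient decrease method that cycles through fewer than $e^{k/32}-1$ subspaces needs $\Omega((rn/k)\,\eps^{-2})$ searches.
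\end{enumerate}
No constraint qualification or nondegeneracy is assumed. The upper bound on the number of searches extends to constraints that only report whether a point is feasible.

Section~\ref{sec:prel} gives the definitions. Section~\ref{sec:properties} relates the cosine measure of order $r$ to failed polls. Section~\ref{sec:size} determines the length of a good list. Section~\ref{sec:algo} presents and analyzes the algorithm, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusion} reviews the results and what they leave open.

\section{Notation and Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_i$ for the $i$th coordinate vector. Subspaces are linear, and $P_L$ is the orthogonal projection onto $L$. A \emph{list} is a finite sequence $\LL=(L_1,\dots,L_N)$ of subspaces of $\R^n$. We abbreviate $P_{L_j}$ to $P_j$ and set $D_\LL=L_1\cup\dots\cup L_N$. Throughout, $1\le r\le n$. A constant is \emph{absolute} if it depends on no parameter.

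\begin{definition}[cosine measure relative to a subspace \cite{AHJ}]
Let $U$ be a nontrivial subspace and $D$ a nonempty, possibly infinite, set of nonzero vectors. Then
\[
\CM_U(D)=\min_{u\in U,\ \|u\|=1}\ \sup_{d\in D}\frac{u^\top d}{\|d\|}.
\]
\end{definition}

If $D\subseteq U$, then $\CM_U(D)>0$ exactly when $D$ positively spans $U$ \cite[Section 4.1]{AHJ}. We apply the definition to unions of subspaces, discarding the zero vector and assigning the value $0$ if nothing remains. For two subspaces $V\neq\{0\}$ and $L$, this gives
\[
\CM_V(L)=\min_{v\in V,\ \|v\|=1}\|P_Lv\|.
\]
The next definition asks how well a subspace is explored by those directions of the list that lie inside it.

\begin{definition}[cosine measure of order $r$]
The \emph{cosine measure of order $r$} of a list $\LL$ is
\[
\CMR(\LL)=\inf_{\dim U=n-r+1}\CM_U(D_\LL\cap U)
=\inf_{\dim U=n-r+1}\ \min_{u\in U,\ \|u\|=1}\ \max_{j}\|P_{L_j\cap U}\,u\|.
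\]
\end{definition}

For $r=1$ this is the ordinary cosine measure of $D_\LL$. In general, $U$ plays the role of the tangent space to a kink along which $r$ smooth functions are equal.

\begin{definition}[the class $\FF(r,\beta)$]
Let $\beta>0$. A function $f:\R^n\to\R$ belongs to $\FF(r,\beta)$ if $f=h\circ F$, where $h:\R^r\to\R$ is convex and Lipschitz, $F=(f_1,\dots,f_r)$ is continuously differentiable with Jacobian $J$, and
\[
\|(J(x)-J(x'))^\top\lambda\|\le\beta\|x-x'\|\qquad\text{for all }x,x'\in\R^n\text{ and }\lambda\in Y.
\]
Here $Y=\bigcup_z\partial h(z)$ is the set of all subgradients of $h$.
\end{definition}

For instance, $\max\{f_1,\dots,f_r\}\in\FF(r,\beta)$ when each $\nabla f_i$ is $\beta$-Lipschitz, and $Y$ is then the unit simplex. The subgradient inequality and Taylor's theorem give
\begin{equation}\label{eq:basic}
h(z)-h(z')\le\sup_{\lambda\in Y}\lambda^\top(z-z'),\qquad
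\sup_{\lambda\in Y}\big|\lambda^\top\big(F(x+s)-F(x)-J(x)s\big)\big|\le\frac\beta2\|s\|^2 .
\end{equation}
Therefore the convex function $m_x(s)=h(F(x)+J(x)s)$ satisfies
\begin{equation}\label{eq:model}
|f(x+s)-m_x(s)|\le\frac\beta2\|s\|^2 .
\end{equation}
It follows that $f+\frac\beta2\|\cdot\|^2$ has a supporting affine function at every point, so it is convex. The model $m_x$ appears only in the analysis. We measure stationarity as is customary in composite optimization \cite{CGT}.

\begin{definition}[criticality measure]
For $\delta>0$, let
\[
\chi(x;\delta)=\frac1\delta\Big(f(x)-\min_{\|s\|\le\delta}m_x(s)\Big).
\]
The point $x$ is \emph{stationary} if $\chi(x;1)=0$, and \emph{$\eps$-stationary} if $\chi(x;\eps/\beta)\le\eps$.
\end{definition}

By convexity, $\chi(x;\delta)$ is nonincreasing in $\delta$. A point is stationary exactly when all directional derivatives of $f$ are nonnegative there. For $f=\max_i f_i$, the minimax theorem gives
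\begin{equation}\label{eq:minimax}
\chi(x;\delta)=\min_{\lambda\in Y}\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|+\frac1\delta\sum_i\lambda_i\big(f(x)-f_i(x)\big)\Big\},
\end{equation}
which equals $\|\nabla f(x)\|$ when $r=1$.

\begin{example}
In $\R^4$, let $L_1=\spann(e_1,e_2)$ and $L_2=\spann(e_3,e_4)$. Then $\CM^{(1)}(\LL)=1/\sqrt2$. The hyperplane $U=\{x:x_1=x_3\}$ meets $D_\LL$ only in the lines through $e_2$ and $e_4$, so $\CM^{(2)}(\LL)=0$. Correspondingly, the origin minimizes $f(x)=\max\{x_1,x_3\}+\frac12\|x\|^2$ on $L_1$ and on $L_2$, although $f(-\frac12(e_1+e_3))=-\frac14$.
\end{example}

\section{Properties of the cosine measure of order $r$}\label{sec:properties}

The model $m_x(s)$ depends only on the projection of $s$ onto the row space of $J(x)$. We begin with a lemma that produces a short step in $L$ with a prescribed projection.

\begin{lemma}\label{lem:lift}
Let $L$ and $V$ be subspaces and $u\in V$ a unit vector. Set $W=V\cap u^\perp$, $U=W^\perp$ and $\gamma=\|P_{L\cap U}\,u\|$. Then
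\[
\gamma=\min_{w\in W}\|P_L(u+w)\|\ \ge\ \CM_V(L).
\]
If $\gamma>0$, then there is $s\in L$ with $P_Vs=u$ and $\|s\|=1/\gamma$.
\end{lemma}
\begin{proof}
Since $(L\cap U)^\perp=L^\perp+W$, the number $\gamma$ is the distance from $u$ to $L^\perp+W$. This is the stated minimum. The inequality holds because $u+w\in V$ and $\|u+w\|\ge1$. Finally, $s=\gamma^{-2}P_{L\cap U}\,u$ lies in $L$, is orthogonal to $W$, and satisfies $u^\top s=1$ and $\|s\|=1/\gamma$.
\end{proof}

\subsection{Bounding the criticality measure after a failed poll}

The next theorem is the nonsmooth counterpart of the first-order gradient bounds in \cite{KLT} and \cite[Section 4.3]{AHJ}. Its second part shows that no larger quantity can replace $\CMR(\LL)$.

\begin{theorem}\label{thm:bound}
Let $\kappa=\CMR(\LL)$, $\Delta>0$ and $\eta\ge0$. Consider the condition
\begin{equation}\label{eq:failed}
f(x+s)\ge f(x)-\eta\Delta^2\qquad\text{for all }s\in D_\LL\text{ with }\|s\|\le\Delta .
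\end{equation}
\begin{enumerate}[(i)]
\item If $\kappa>0$ and $f\in\FF(r,\beta)$ satisfies \eqref{eq:failed}, then $\chi(x;\kappa\Delta)\le(\eta+\frac\beta2)\,\Delta/\kappa$.
\item If $\eta\ge\beta/2$ and $\kappa'>\kappa$, then some maximum of $r$ strongly convex quadratics belongs to $\FF(r,\beta)$, satisfies \eqref{eq:failed} at $x=0$, and has $\chi(0;\delta)\ge(\eta+\frac\beta2)\,\Delta/\kappa'$ for all $\delta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $V$ be an $r$-dimensional subspace containing the row space of $J(x)$, and let $\|t\|\le\kappa\Delta$. There is $s\in D_\LL$ with $P_Vs=P_Vt$ and $\|s\|\le\Delta$. Indeed, if $P_Vt=0$, take $s=0$. Otherwise apply Lemma~\ref{lem:lift} to $u=P_Vt/\|P_Vt\|$; since $\dim U=n-r+1$, some $L_j$ gives $\gamma\ge\kappa$. By \eqref{eq:model} and \eqref{eq:failed},
\[
m_x(t)=m_x(s)\ge f(x)-(\eta+\tfrac\beta2)\Delta^2 .
\]
Minimizing over $t$ and dividing by $\kappa\Delta$ gives the bound.

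(ii) Choose $U$ of dimension $n-r+1$ and a unit vector $u\in U$ such that $\gamma_j=\|P_{L_j\cap U}\,u\|<\kappa'$ for all $j$. By Lemma~\ref{lem:lift}, there are vectors $w_j\in W=U^\perp$ with $\|P_j(u+w_j)\|=\gamma_j$. Since $\dim W=r-1$, some simplex with vertices $b_1,\dots,b_r\in W$ contains every $w_j$. For $g>0$, let
\begin{equation}\label{eq:hard}
f(x)=g\max_{1\le i\le r}(u+b_i)^\top x+\frac\beta2\|x\|^2 .
\end{equation}
Then $m_0(-\delta u)=-g\delta$, so $\chi(0;\delta)\ge g$. For $s\in L_j$,
\begin{equation}\label{eq:hardL}
f(s)\ge g\,(u+w_j)^\top s+\frac\beta2\|s\|^2\ge-g\gamma_j\|s\|+\frac\beta2\|s\|^2 .
\end{equation}
Take $g=(\eta+\frac\beta2)\Delta/\kappa'$. Since $g\kappa'\ge\beta\Delta$, the function $\sigma\mapsto-g\kappa'\sigma+\frac\beta2\sigma^2$ decreases on $[0,\Delta]$. Its value at $\Delta$ is $-\eta\Delta^2$, so \eqref{eq:failed} holds.
\end{proof}

\subsection{Lists that certify stationarity}

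We can now answer the first question. For lists of $r$-dimensional subspaces, the link between the algebraic conditions (ii) and (iii) below appears in \cite{FS}.

\begin{theorem}\label{thm:equiv}
For a list $\LL$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\CMR(\LL)>0$.
\item For every subspace $U$ of dimension $n-r+1$, the set $D_\LL\cap U$ positively spans $U$.
\item For every subspace $V$ of dimension $r$, there is $j$ with $\CM_V(L_j)>0$.
\item For every $\beta>0$ and $f\in\FF(r,\beta)$, a point $x$ that locally minimizes $f$ on each $x+L_j$ is stationary.
\item For every maximum $f$ of $r$ strongly convex quadratics, a point $x$ that minimizes $f$ on each $x+L_j$ minimizes $f$ on $\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is the criterion of \cite{AHJ} recalled in Section~\ref{sec:prel}. For (i)$\Rightarrow$(iv), apply Theorem~\ref{thm:bound}(i) with $\eta=0$. For all small $\Delta$ it gives $\chi(x;1)\le\chi(x;\kappa\Delta)\le\beta\Delta/(2\kappa)$. Convexity gives (iv)$\Rightarrow$(v).

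If (iii) holds, then the continuous function $V\mapsto\max_j\CM_V(L_j)$ has a positive minimum on the compact set of $r$-dimensional subspaces. By Lemma~\ref{lem:lift}, this minimum is at most $\CMR(\LL)$, so (i) holds.

Finally, suppose that (iii) fails for $V$. Each $L_j$ is orthogonal to a nonzero vector of $V$, so each $P_VL_j$ is a proper subspace of $V$. Choose a unit vector $u\in V$ outside their union, and define $U$ as in Lemma~\ref{lem:lift}. The last statement of that lemma forces $\gamma_j=\|P_{L_j\cap U}\,u\|=0$ for all $j$. Thus $u\in U$ is orthogonal to $D_\LL\cap U$, and (ii) fails. By \eqref{eq:hardL}, the origin is the unique minimizer of the function \eqref{eq:hard} on each $L_j$. Since $-u$ is a descent direction, (v) fails as well.
\end{proof}

\section{The length of a list}\label{sec:size}

We first count how many subspaces are necessary. A similar count is made in \cite{FS}.

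\begin{proposition}\label{prop:count}
Suppose that $\CMR(\LL)>0$ and $\dim L_j\le k<n$ for all $j$. Then $k\ge r$ and
\[
N>r\Big\lfloor\frac{n-1}k\Big\rfloor\ge\frac{rn}{2k}.
\]
If each $L_j$ lies in a coordinate subspace of dimension $p$, then $N\ge\binom nr/\binom pr\ge(n/p)^r$.
\end{proposition}
\begin{proof}
We use Theorem~\ref{thm:equiv}(iii), which says that some $P_j$ is injective on $V$. This requires $k\ge r$. If $N\le r\lfloor(n-1)/k\rfloor$, split the list into $r$ groups, each spanning a proper subspace of $\R^n$. Choose a nonzero vector orthogonal to each group, and an $r$-dimensional $V$ containing these vectors. Then no $P_j$ is injective on $V$. Also $\lfloor(n-1)/k\rfloor=\lceil n/k\rceil-1\ge n/(2k)$, because $k<n$. For the last claim, take $V$ spanned by coordinate vectors. Every set of $r$ coordinates must be contained in one of the $N$ sets of $p$ coordinates.
\end{proof}

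\begin{remark}
The Wronskian construction of Guruswami and Kopparty \cite{GK} nearly attains the first bound. Identify $\R^n$ with the polynomials of degree less than $n$, and let $L_j^\perp$ consist of those with a zero of order at least $k\ge r$ at the point $j$. The Wronskian of a basis of $V$ is a nonzero polynomial of degree at most $r(n-r)$. It vanishes to order at least $k-r+1$ at each $j$ with $\CM_V(L_j)=0$. Hence $\CMR(\LL)>0$ as soon as $N>r(n-r)/(k-r+1)$. This argument gives no estimate of $\CMR(\LL)$.
\end{remark}

A convergence rate needs quantitative information. From now on, all subspaces of the list have dimension $k$, and we write
\[
\nu=n/k .
\]
The next theorem provides this information at the cost of a constant factor in $N$. Its proof uses net arguments of the kind familiar from low-rank matrix recovery \cite{CandesPlan}.

\begin{theorem}\label{thm:list}
There are absolute constants $C_0\ge8$, $\alpha\in(0,1]$ and $A\ge1$ with the following property. Let $2r\le k\le n$ and $N=\lceil C_0r\nu\rceil$. With probability at least $1-3e^{-n}>0$, independent uniformly distributed $k$-dimensional subspaces $L_1,\dots,L_N$ satisfy:
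\begin{enumerate}[(P1)]
\item for every $r$-dimensional subspace $V$, at least $N/4$ indices $j$ have $\CM_V(L_j)\ge\alpha/\sqrt\nu$;
\item for every subspace $V$ of dimension at most $r$, $\sum_{j=1}^N\|P_jP_V\|^2\le A^2r$;
\item for every set $I$ of at most $\nu$ indices and all $s_j\in L_j$, $\|\sum_{j\in I}s_j\|^2\le A^2\sum_{j\in I}\|s_j\|^2$.
\end{enumerate}
In particular, $\CMR(\LL)\ge\alpha\sqrt{k/n}$.
\end{theorem}
\begin{proof}
Let $L_j$ be the row space of $Q_j$, where the $Q_j$ are independent and uniform among $k\times n$ matrices with orthonormal rows. Then $\|Q_jv\|=\|P_jv\|$. For fixed $w$, the vector $Q_j^\top w$ is uniform on a sphere. The even moments of a coordinate of a uniform unit vector are at most those of a centered normal variable of variance $1/n$. Hence $\mathbb E\exp(w^\top Q_jv)\le\exp(\|w\|^2\|v\|^2/(2n))$, and
\begin{equation}\label{eq:tail}
\Prob\Big(\sum_jw_j^\top Q_jv_j>t\Big)\le e^{-nt^2/2}\qquad\text{if }t>0,\quad \sum_j\|w_j\|^2\le1,\quad\max_j\|v_j\|\le1 .
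\end{equation}
We also use two standard facts. Any subset of the unit ball of a $d$-dimensional normed space has a $\theta$-net of at most $(1+2/\theta)^d$ points. The supremum of a bilinear or trilinear form on a product of unit balls is at most four times its maximum on a product of $\frac14$-nets. The constant $C_0$ is fixed in Step 2.

\emph{Step 1: property (P2).} Consider the trilinear form $\sum_jw_j^\top Q_jEz_j$, where $E\in\R^{n\times r}$, on the balls $\sum_j\|w_j\|^2\le1$, $\|E\|\le1$ and $\max_j\|z_j\|\le1$. Their dimensions add up to $Nk+nr+Nr\le3Nk$. Apply \eqref{eq:tail} with $t=4\sqrt{N/\nu}$. Outside an event of probability at most $9^{3Nk}e^{-8Nk}\le e^{-n}$, the form is bounded by $16\sqrt{N/\nu}$. Maximizing over the $w_j$ and $z_j$ gives
\begin{equation}\label{eq:upper}
\sum_{j=1}^N\|Q_jE\|^2\le256\,\frac N\nu\,\|E\|^2\qquad\text{for all }E\in\R^{n\times r}.
\end{equation}
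Since $N\le2C_0r\nu$, taking $E$ with orthonormal columns yields (P2) whenever $A^2\ge512C_0$.

\emph{Step 2: property (P1).} Fix $V$ and a matrix $X\in\R^{n\times r}$ whose columns are an orthonormal basis of $V$. Then $\CM_V(L_j)$ is the smallest singular value $\sigma_{\min}(Q_jX)$. We claim that, for an absolute constant $b\in(0,1]$,
\begin{equation}\label{eq:one}
p:=\Prob\big(\CM_V(L_j)<b/\sqrt\nu\big)\le\min\{1/16,\ e^{-k/100}\}.
\end{equation}
The subspace $L_j$ has the law of the row space $L$ of a $k\times n$ standard Gaussian matrix $Z$. Since $\|Zv\|\le\|Z\|\,\|P_Lv\|$, we have $\CM_V(L)\ge\sigma_{\min}(ZX)/\|Z\|$. The matrix $ZX$ is a $k\times r$ standard Gaussian matrix. By \cite[Theorem II.13]{DS}, each of the events
\[
\sigma_{\min}(ZX)\le\sqrt k-\sqrt r-t\qquad\text{and}\qquad\|Z\|\ge\sqrt n+\sqrt k+t
\]
has probability at most $e^{-t^2/2}$. Thus $\|Z\|\le6\sqrt n$ except with probability $e^{-8n}$. Since $k\ge2r$, also $\sigma_{\min}(ZX)\ge\sqrt k/10$ except with probability $e^{-0.018k}$. This proves \eqref{eq:one} for $k\ge300$ and any $b\le1/60$. For the finitely many pairs $(k,r)$ with $k<300$, the variable $\sigma_{\min}(ZX)$ is almost surely positive and its law does not depend on $n$. Decreasing $b$ therefore makes $p\le e^{-3}$ in these cases, and the claim follows.

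By \eqref{eq:one}, the probability that at least $N/2$ indices have $\sigma_{\min}(Q_jX)<b/\sqrt\nu$ is at most
\[
2^Np^{N/2}\le2^N\,16^{-N/4}\,e^{-kN/400}=e^{-kN/400}.
\]
Let $\theta=b/64$ and $C_0=400\,(1+\ln(1+2/\theta))$. Take a $\theta$-net of at most $(1+2/\theta)^{nr}$ points in the set of $n\times r$ matrices with orthonormal columns. Since $kN\ge C_0nr$, outside an event of probability at most $e^{-nr}$ every net point $X_0$ has $\sigma_{\min}(Q_jX_0)\ge b/\sqrt\nu$ for at least $N/2$ indices.

Now let $X$ be arbitrary and choose $X_0$ with $\|X-X_0\|\le\theta$. By \eqref{eq:upper}, at most $1024\,\theta^2N/b^2=N/4$ indices have $\|Q_j(X-X_0)\|>b/(2\sqrt\nu)$. This proves (P1) with $\alpha=b/2$. The bound on $\CMR(\LL)$ then follows from Lemma~\ref{lem:lift}.

\emph{Step 3: property (P3).} It suffices to treat sets $I$ of size $m=\lfloor\nu\rfloor\ge\nu/2$. Since $r\le2^k$, their number is at most $(eN/m)^m\le(4eC_0r)^\nu\le(8eC_0)^n$. For each $I$, consider the bilinear form $\sum_{j\in I}w_j^\top Q_jv$ on the unit balls of $\R^{mk}$ and $\R^n$. By \eqref{eq:tail}, all these forms are bounded by $4t$ outside an event of probability at most $(8eC_0)^n\,9^{2n}e^{-nt^2/2}$. This is at most $e^{-n}$ for a large absolute constant $t$. Writing $s_j=Q_j^\top w_j$ gives (P3) whenever $A\ge4t$.
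\end{proof}

We call a list \emph{well spread} if it has the length and the three properties in Theorem~\ref{thm:list}. The properties do not involve $f$. One list therefore serves every objective, including objectives chosen with knowledge of the list.

\section{Direct search along a fixed list}\label{sec:algo}

If all subspaces of a well spread list are polled from the same point, then Theorem~\ref{thm:bound} and the classical argument \cite{Vicente} give a number of polls proportional to $N/\kappa^2=O(r\nu^2)$. We remove a factor $\nu$, up to logarithms, by moving after each success and continuing down the list.

\begin{definition}[poll]
A \emph{poll} of $L$ at $y$ with radius $\Delta$ has one of two outcomes. A \emph{success} returns $s\in L$ with $\|s\|\le\Delta$ and $f(y+s)\le f(y)-\beta\Delta^2$. A \emph{failure} is permitted only if $f(y+s)\ge f(y)-2\beta\Delta^2$ for all $s\in L$ with $\|s\|\le\Delta$.
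\end{definition}

A poll is an inexact $k$-dimensional problem. Its cost is discussed in Remark~\ref{rem:cost}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: Direct search along a fixed list}\smallskip

Given a list $\LL$, a point $x=x^0$, a radius $R>0$ and the constant $\beta$, set $\Lambda=\log_2(2\nu)$.\smallskip

\textbf{1. Sweep.} Set $y\leftarrow x$ and $\Delta=R/\sqrt\nu$. For $j=1,\dots,N$, poll $L_j$ at $y$ with radius $\Delta$, and set $y\leftarrow y+s$ if the poll succeeds.\smallskip

\textbf{2. Update.} If $f(x)-f(y)\le\beta R^2/\Lambda^2$, declare the sweep \emph{unsuccessful} and set $R\leftarrow R/2$. In either case, set $x\leftarrow y$ and go to 1.
}}
\end{center}

The next theorem is the main result. Although every poll has radius $R\sqrt{k/n}$, an unsuccessful sweep certifies that no point of the $n$-dimensional ball of radius $R$ improves $f$ by more than $O(\beta R^2)$.

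The difficulty is that the Jacobian changes during the sweep, and might do so in a way that defeats each subspace in turn. We control this with the dyadic argument of the Rademacher--Menshov theorem \cite{KS}. A squared logarithm also appears in the analysis of cyclic coordinate descent on quadratics \cite{SunHong}.

\begin{theorem}\label{thm:sweep}
There is an absolute constant $C_*\ge1$ with the following property. Let $\LL$ be well spread and $f\in\FF(r,\beta)$. If a sweep that starts from $x$ with radius $R$ is unsuccessful, then
\[
\chi(x;R)\le C_*\beta R .
\]
\end{theorem}
\begin{proof}
Let $M$ be the number of successful polls, and let $z_0=x,z_1,\dots,z_M$ be the successive values of $y$. Each success decreases $f$ by at least $\beta\Delta^2=\beta R^2/\nu$, so
\begin{equation}\label{eq:M}
M\le\nu/\Lambda^2\le\nu .
\end{equation}
The steps come from distinct indices $j$. Hence (P3) gives
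\begin{equation}\label{eq:path}
\|z_q-z_p\|\le A\Delta\sqrt{q-p}\le AR\qquad(0\le p\le q\le M).
\end{equation}

\emph{Step 1: the change in the Jacobian, as seen by the subspaces.} Define
\[
d_j(p,q)=\sup_{\lambda\in Y}\big\|P_j\big(J(z_q)-J(z_p)\big)^\top\lambda\big\| .
\]
For fixed $p$ and $q$, the vectors $(J(z_q)-J(z_p))^\top\lambda$ lie in one subspace of dimension at most $r$ and have norm at most $\beta\|z_q-z_p\|$. By (P2) and \eqref{eq:path},
\begin{equation}\label{eq:increment}
\sum_{j=1}^Nd_j(p,q)^2\le A^4\beta^2\Delta^2\,r\,(q-p).
\end{equation}
Let $z_{q(j)}$ be the point at which $L_j$ is polled, and set $d_j=d_j(0,q(j))$. Let $\mathcal I$ be the set of intervals $[l2^i,(l+1)2^i]\subseteq[0,M]$ with integers $i,l\ge0$. These intervals have at most $\Lambda$ distinct lengths, so their total length is at most $\Lambda M$.

The binary expansion of $q(j)$ splits $[0,q(j)]$ into at most $\Lambda$ members of $\mathcal I$. The triangle and Cauchy--Schwarz inequalities give $d_j^2\le\Lambda\sum_{[p,q]\in\mathcal I}d_j(p,q)^2$. Summing over $j$ and using \eqref{eq:increment} and \eqref{eq:M}, we obtain
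\begin{equation}\label{eq:chain}
\sum_{j=1}^Nd_j^2\le A^4\beta^2\Delta^2\,r\,\Lambda^2M\le A^4\beta^2\Delta^2\,r\nu .
\end{equation}

\emph{Step 2: selecting one failed poll.} Let $V$ be an $r$-dimensional subspace containing the row space of $J(x)$. By (P1), at least $N/4\ge2r\nu$ indices have $\CM_V(L_j)\ge\alpha/\sqrt\nu$. By \eqref{eq:M}, the poll fails for at least $r\nu$ of them. By \eqref{eq:chain}, one of these indices satisfies
\[
d_j\le A^2\beta\Delta .
\]
Fix this $j$ and write $y=z_{q(j)}$.

\emph{Step 3: comparing the failed poll with a step in $\R^n$.} Let $t\in\R^n$ with $\|t\|\le R$. By \eqref{eq:path}, $\|x+t-y\|\le(A+1)R$. Lemma~\ref{lem:lift} gives $s'\in L_j$ with
\[
P_Vs'=P_V(x+t-y)\qquad\text{and}\qquad\|s'\|\le\frac{(A+1)R\sqrt\nu}\alpha=\frac\Delta\tau,\qquad\text{where }\tau=\frac\alpha{(A+1)\nu}\le1 .
\]
Set $s=\tau s'$. Then $\|s\|\le\Delta$ and $J(x)s=\tau J(x)(x+t-y)$. Using in turn the failure of the poll, \eqref{eq:model}, \eqref{eq:basic} with $s\in L_j$, and the convexity of $h$, we find
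\begin{align*}
f(y)-2\beta\Delta^2\le f(y+s)&\le h\big(F(y)+J(y)s\big)+\tfrac12\beta\Delta^2\\
&\le h\big(F(y)+J(x)s\big)+d_j\Delta+\tfrac12\beta\Delta^2\\
&\le(1-\tau)f(y)+\tau\,h\big(F(y)+J(x)(x+t-y)\big)+(A^2+\tfrac12)\beta\Delta^2 .
\end{align*}
The last argument of $h$ differs from $F(x)+J(x)t$ by $F(y)-F(x)-J(x)(y-x)$. By \eqref{eq:basic} and \eqref{eq:path},
\[
h\big(F(y)+J(x)(x+t-y)\big)\le m_x(t)+\tfrac12A^2\beta R^2 .
\]
Since $\Delta^2/\tau=(A+1)R^2/\alpha$, these estimates give
\begin{equation}\label{eq:final}
f(y)-m_x(t)\le(C_*-1)\,\beta R^2,\qquad\text{where }C_*=1+\frac{A^2}2+\frac{(A^2+\frac52)(A+1)}\alpha .
\end{equation}
The sweep is unsuccessful, so $f(x)-f(y)\le\beta R^2$. Therefore $f(x)-m_x(t)\le C_*\beta R^2$ whenever $\|t\|\le R$.
\end{proof}

\begin{corollary}\label{cor:complexity}
Let $\LL$ be well spread, $f\in\FF(r,\beta)$, and let $\Gamma>0$ satisfy $f(x^0)-\inf f\le\Gamma$.
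\begin{enumerate}[(i)]
\item With initial radius $R=\eps/(C_*\beta)$, the first unsuccessful sweep of Algorithm 1 starts from an $\eps$-stationary point. It is completed within
\[
N\Big(1+C_*^2\Lambda^2\frac{\beta\Gamma}{\eps^2}\Big)=O\Big(\frac{rn}k\Big(1+\log^2\Big(\frac{2n}k\Big)\frac{\beta\Gamma}{\eps^2}\Big)\Big)\quad\text{polls.}
\]
\item Suppose that $f$ is convex, has a nonempty set $X^*$ of minimizers, and satisfies $f(x)-\min f\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for some $\mu>0$ and all $x$. Set $K=1+\beta/\mu$. With initial radius $R=\sqrt{\Gamma/\beta}$, Algorithm 1 reaches $f(x)-\min f\le\zeta$ within $O(K\Lambda^2\log(2+K\Gamma/\zeta))$ sweeps.
\end{enumerate}
The implied constants are absolute.
\end{corollary}
\begin{proof}
(i) Each earlier sweep decreases $f$ by more than $\beta R^2/\Lambda^2$, which gives the count. By Theorem~\ref{thm:sweep}, $\chi(x;\eps/\beta)\le\chi(x;R)\le\eps$.

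(ii) Consider an unsuccessful sweep from $x$ with radius $R$. Let $C=C_*+\frac12$, $\phi=f(x)-\min f$ and $d=\operatorname{dist}(x,X^*)$. By Theorem~\ref{thm:sweep} and \eqref{eq:model}, no point within distance $R$ of $x$ improves $f$ by more than $C\beta R^2$. If $d\le R$, then $\phi\le C\beta R^2$. Otherwise convexity gives $(R/d)\phi\le C\beta R^2$, and $d^2\le2\phi/\mu$ yields $\phi\le2C^2\beta^2R^2/\mu$. In both cases $\phi\le2C^2K\beta R^2$.

Consequently at most $1+8C^2K\Lambda^2$ sweeps use the radius $R/2$. At most $1+\Lambda^2$ sweeps use the initial radius. The bound on $\phi$ falls below $\zeta$ after $O(\log(2+K\Gamma/\zeta))$ halvings.
\end{proof}

\begin{remark}\label{rem:cost}
A poll can be carried out with values of $f$ alone. Minimize the convex function $f(y+s)+\frac\beta2\|s\|^2$ over $\{s\in L_j:\|s\|\le\Delta\}$ to accuracy $\frac12\beta\Delta^2$. The result minimizes $f(y+s)$ on this set to accuracy $\beta\Delta^2$, so it is either a success or justifies a failure. Protasov's deterministic method \cite{Protasov} minimizes a convex function on a $k$-dimensional ball, to within a fraction $\theta$ of its variation, with $O(k^2)$ evaluations up to factors logarithmic in $k$ and $1/\theta$. Take $k=2r$, so that $N=O(n)$. For Lipschitz $f$, a sweep then costs $O(nr^2)$ evaluations and Corollary~\ref{cor:complexity}(i) costs $O(nr^2(1+\beta\Gamma/\eps^2))$ evaluations, up to logarithmic factors. The Lipschitz constant of $f$ enters only through these logarithms.
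\end{remark}

The same list handles constraints treated by the extreme barrier \cite{MADS}. The conclusion is an approximate Fritz John condition.

\begin{corollary}\label{cor:barrier}
Let $f_1,\dots,f_r$ have $\beta$-Lipschitz gradients and let $\Omega=\{x:f_i(x)\le0,\ 2\le i\le r\}$. Apply Algorithm 1, with a well spread list, to the function equal to $f_1$ on $\Omega$ and $+\infty$ elsewhere. If a sweep from $x\in\Omega$ with radius $R$ is unsuccessful, then some $\lambda$ in the unit simplex satisfies
\[
\Big\|\sum_{i=1}^r\lambda_i\nabla f_i(x)\Big\|+\frac1R\sum_{i=2}^r\lambda_i|f_i(x)|\le C_*\beta R .
\]
If $x^0\in\Omega$, $f_1(x^0)-\inf_\Omega f_1\le\Gamma$ and $R=\eps/(C_*\beta)$, such a sweep occurs within the number of polls in Corollary~\ref{cor:complexity}(i).
\end{corollary}
\begin{proof}
For $y\in\Omega$, let $h_y(z)=\max\{z_1-f_1(y),z_2,\dots,z_r\}$, so that $h_y(F(y))=0$. A failed poll at $y$ implies $h_y(F(y+s))\ge-2\beta\Delta^2$ for every step $s$ of the poll, whether or not $y+s$ is feasible. Steps 1 and 2 of the proof of Theorem~\ref{thm:sweep} are unchanged, with $Y$ the unit simplex. Step 3, applied to $h_y\circ F$, turns \eqref{eq:final} into
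\[
-h_y\big(F(x)+J(x)t\big)\le(C_*-1)\beta R^2\qquad\text{for }\|t\|\le R .
\]
Since $0\le f_1(x)-f_1(y)\le\beta R^2$, we have $h_y\le h_x+\beta R^2$. Thus $h_x\circ F$ satisfies $\chi(x;R)\le C_*\beta R$, and \eqref{eq:minimax} gives $\lambda$. The polls are counted as before.
\end{proof}

\section{A lower bound on the number of polls}\label{sec:lower}

Proposition~\ref{prop:count} shows that about $r\nu$ polls may be needed to move once. We now show that this cost can recur after every decrease of order $\eps^2/\beta$.

\begin{definition}[cyclic method]
Extend a list periodically, so that $L_{t+N}=L_t$. A \emph{run} of a \emph{cyclic method} is a sequence $x^t=x^{t-1}+s^t$, where
\[
s^t\quad\text{minimizes}\quad f(x^{t-1}+s)+\omega_t(\|s\|)\quad\text{over }s\in L_t .
\]
The function $\omega_t:[0,\infty)\to[0,\infty]$ is lower semicontinuous, with $\omega_t(0)=0$ and $\omega_t(\sigma)\ge\frac\beta2\sigma^2$. It may be any deterministic function of the earlier iterates and their values.
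\end{definition}

The lower bound on $\omega_t$ is a sufficient decrease condition. The definition covers proximal block methods. It also covers Algorithm 1 with exact polls, for which $\omega_t$ equals $\beta\Delta^2$ on $(0,\Delta]$ and $+\infty$ beyond. We first choose the direction along which the hard function will decrease.

\begin{lemma}\label{lem:direction}
Let $\LL$ be a list of $N$ subspaces of dimension $k$, with $32\ln(N+1)<k\le n/2$. Let $m=\lfloor\nu/2\rfloor$ and $B_i=L_{i+1}+\dots+L_{i+m}$ for $i\ge0$. There is a unit vector $u$ such that the vectors $w_i=u-P_{B_i}u$ satisfy
\[
P_ju\ne0,\qquad\|P_jw_i\|\le2\|P_ju\|,\qquad\|w_i\|^2\ge\tfrac18\qquad\text{for all }i,j .
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^n$ and $\xi_i=\xi-P_{B_i}\xi$. A chi-squared variable with $d$ degrees of freedom is below $d/2$ with probability at most $e^{-d/16}$, and above $2d$ with probability at most $e^{-d/16}$. We have $n-\dim B_i\ge n/2\ge k$. Also $\|P_j\xi_i\|^2$ is stochastically dominated by a chi-squared variable with $k$ degrees of freedom, since $P_j(I-P_{B_i})$ has rank at most $k$ and norm at most $1$. Hence each of the inequalities
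\[
\|P_j\xi\|^2\ge k/2,\qquad\|P_j\xi_i\|^2\le2k,\qquad\|\xi_i\|^2\ge n/4,\qquad\|\xi\|^2\le2n
\]
fails with probability at most $e^{-k/16}$. By periodicity there are at most $(N+1)^2<e^{k/16}$ of them. They therefore hold together for some $\xi$, and we take $u=\xi/\|\xi\|$.
\end{proof}

The hard function is built while the method runs, in the manner of a resisting oracle \cite{NY}. We repeatedly create a kink at the current iterate, at which each of $r-1$ pieces blocks $m$ of the upcoming subspaces.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $r\ge2$ and $\beta\Gamma>2\eps^2$, and let $\LL$ be any list as in Lemma~\ref{lem:direction}. For every cyclic method, there are $f\in\FF(r,\beta)$ with $f(0)-\inf f=\Gamma$ and a run from $x^0=0$ in which $x^t$ is not $\eps$-stationary for any
\[
t\le c\,\frac{rn}k\,\frac{\beta\Gamma}{\eps^2}.
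\]
\end{theorem}
\begin{proof}
\emph{Step 1: the pieces.} Take $u$, $m$ and $w_i$ from Lemma~\ref{lem:direction}. Set
\[
g=64\eps,\qquad\ell(x)=-g\,u^\top x,\qquad a_i=g\,(u-\tfrac12w_i).
\]
Since $u-\frac12w_i=P_{B_i}u+\frac12w_i$ is an orthogonal sum and $u^\top w_i=\|w_i\|^2$, the lemma gives
\begin{equation}\label{eq:a}
\|a_i\|\le g,\qquad u^\top a_i\le\tfrac{15}{16}g,\qquad\nabla\ell+a_i\perp B_i,\qquad a_i^\top P_ju\ge0\ \text{ for all }j .
\end{equation}

Fix a smooth nondecreasing $\vartheta:\R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $1$ for large arguments, and has $\vartheta'\le\frac1{32}$. Let $\psi(z)=\vartheta(-\ln\|z\|)$, with $\psi(0)=1$. Then $\psi$ equals $1$ near the origin, vanishes for $\|z\|\ge1$, and satisfies $\|z\|\,\|\nabla\psi(z)\|\le\frac1{32}$. The Hessian of $z\mapsto\psi(z)\,a^\top z$ has norm at most $C_1\|a\|$ for an absolute constant $C_1\ge1$. Set $\rho=2C_1g/\beta$ and define the \emph{bump}
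\[
\varphi_{i,y}(x)=\psi\big((x-y)/\rho\big)\,a_i^\top(x-y).
\]
Its gradient is within $g/32$ of $\psi((x-y)/\rho)\,a_i$, and its Hessian has norm at most $\beta/2$.

At every stage we will have $f=\max\{f_1,\dots,f_r\}$, where $f_r=\ell$ and each other piece is $\ell$ plus finitely many bumps with disjoint supports. By \eqref{eq:a}, every piece then satisfies, at all points,
\begin{equation}\label{eq:pieces}
\|\nabla f_p\|\le3g,\qquad\|\nabla^2f_p\|\le\beta/2,\qquad u^\top\nabla f_p\le-g/32=-2\eps .
\end{equation}
A step $s$ from $x$ satisfies $\frac\beta2\|s\|^2\le f(x)-f(x+s)\le3g\|s\|$. Hence it has length at most $6g/\beta\le3\rho$, and it decreases $f$ by an amount between $0$ and $9g\rho$.

\emph{Step 2: the traps.} Initially all pieces equal $\ell$. To \emph{place a trap} at time $t$, set $y=x^t$ and add $\varphi_{t+(p-1)m,\,y}$ to $f_p$ for $p=1,\dots,r-1$. Step 3 shows that no older bump is present near $y$. Thus $f_p(y)=f(y)$, and $\nabla f_p(y)\perp B_{t+(p-1)m}$ by \eqref{eq:a}. For $s$ in that subspace,
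\[
f(y+s)\ge f_p(y+s)\ge f(y)-\tfrac\beta4\|s\|^2 .
\]
Since $\omega_{t'}(\|s\|)\ge\frac\beta2\|s\|^2$ for all $t'$, the next $(r-1)m$ steps are zero.

Place the first trap at time $0$. After a trap at $y$, continue the run on the current function, and place the next trap at the first iterate $y'$ with $f(y')\le f(y)-18g\rho$. By Step 1, $f(y')\ge f(y)-27g\rho$. Stop after $H=\lceil\Gamma/(54g\rho)\rceil$ traps, or earlier if the run never reaches such an iterate.

\emph{Step 3: a new trap does not alter the past.} Let $y'=x^t$ be the site of a new trap, and let $f$ be the function just before it is placed. Every older site $y$ has $f(y)\ge f(y')+18g\rho$. Since $f$ is $3g$-Lipschitz, $\|y-y'\|\ge6\rho$. So the supports of the old and new bumps are disjoint, and all old pieces equal $\ell$ within distance $\rho$ of $y'$. Because the piece $f_r=\ell$ is kept, the new function is at least $f$ everywhere.

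We claim that the two functions agree at $x^0,\dots,x^t$. Only iterates $x^q$ with $\|x^q-y'\|<\rho$ need to be checked. For $q\le i\le t$, monotonicity gives $f(x^i)\le f(x^q)\le f(y')+3g\rho$. Thus $x^i$ is at distance at least $5\rho$ from every older site, and $f=\ell$ within distance $3\rho$ of $x^i$.

For $q\le i<t$, the step $s^{i+1}$ therefore minimizes $\ell$ among the vectors of $L_{i+1}$ having the same length. Hence it is a nonnegative multiple of $P_{i+1}u$. The last inequality in \eqref{eq:a} now gives $a_l^\top(x^q-y')\le0$ for all $l$. Every new bump is thus nonpositive at $x^q$, which proves the claim.

The values at past iterates are unchanged, and so are the functions $\omega_i$. The objective has only been raised elsewhere, so each past step is still a minimizer. Therefore $x^0,\dots,x^t$ is also the start of a run on the new function.

\emph{Step 4: counting.} Each trap holds the run for $(r-1)m$ steps. Hence all iterates with $t\le H(r-1)m$ satisfy $f(x^t)\ge-27g\rho(H-1)\ge-\Gamma/2$. This is also true if the construction stops early.

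Replace $f$ by $\max\{f,-\Gamma\}$. This again raises $f$ without changing it at those iterates, so they still form the start of a run. The new function belongs to $\FF(r,\beta)$, with $h(z)=\max\{z_1,\dots,z_r,-\Gamma\}$, and $f(0)-\inf f=\Gamma$. Evaluating the model at $s=-(\eps/\beta)u$ and using \eqref{eq:pieces} gives
\[
\chi(x^t;\eps/\beta)\ge\min\Big\{2\eps,\ \frac{\beta\Gamma}{2\eps}\Big\}>\eps .
\]
Finally, $r-1\ge r/2$, $m\ge\nu/4$ and $g\rho=8192\,C_1\eps^2/\beta$. Thus $H(r-1)m\ge c\,r\nu\beta\Gamma/\eps^2$ for an absolute constant $c>0$.
\end{proof}

A well spread list has $N=O(n)$. So there is an absolute constant $C$ such that, for $r\ge2$ and $\max\{2r,C\ln n\}\le k\le n/2$, Corollary~\ref{cor:complexity}(i) and Theorem~\ref{thm:lower} match up to a factor $O(\log^2(2n/k))$.

\begin{remark}
The factor $r$ is the price of fixing the list. Suppose instead that each poll uses a new uniformly distributed subspace $L$ of dimension $k\ge2r$, with radius $\Delta=2b\eps/(5\beta\sqrt\nu)$ and $b$ as in \eqref{eq:one}. Let $V$ be an $r$-dimensional subspace containing the row space of $J(x)$. With probability at least $15/16$, we have $\CM_V(L)\ge b/\sqrt\nu$. In that case the proof of Theorem~\ref{thm:bound}(i), with $\eta=2\beta$, shows that the poll can fail only at an $\eps$-stationary point. Hence such a point is reached after $O(1+\nu\beta\Gamma/\eps^2)$ polls in expectation.
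\end{remark}

\section{Conclusion}\label{sec:conclusion}

The two extensions of the cosine measure made in \cite{AHJ}, to subspaces and to infinite sets, combine into a measure that governs decomposition methods on nonsmooth problems. Theorem~\ref{thm:bound} identifies it as the exact constant in the error bound of a failed poll. Theorem~\ref{thm:equiv} shows that it is positive precisely when the subspaces certify stationarity without a poll in the full space. Proposition~\ref{prop:count} and Theorem~\ref{thm:list} show that, for $2r\le k<n$, the number of subspaces needed is of order $rn/k$, while subsets of $k$ variables require at least $(n/k)^r$. Theorem~\ref{thm:sweep} shows that a list of this minimal order is already efficient: the number of sweeps depends on the dimension only through a squared logarithm. Theorem~\ref{thm:lower} shows that the total number of polls is optimal up to that factor.

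Several questions remain. The lower bound requires $k>32\ln(N+1)$, and it counts polls of cyclic methods. It does not show that the evaluation bound of Remark~\ref{rem:cost} is optimal among all algorithms. The gap of $\log^2(2n/k)$ is open, as is the order of the shortest list when $k-r$ is much smaller than $r$. Algorithm 1 needs upper bounds on $r$ and $\beta$. Lastly, well spread lists are obtained here by a single random draw, and an explicit construction would be of interest.

\end{document}
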